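# The Cost of Removing the Ambient Dimension from Gaussian Kernel Features for Sparse Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features approximate the Gaussian kernel uniformly on bounded $k$-sparse signals in $\mathbb R^d$ with a number of features proportional to $k\log d$. Linear classifiers process only the nonzero features of a signal, so a longer but sparser feature vector might avoid the dependence on $d$. We determine the price of doing so, for arbitrary feature maps of unlimited dimension. For a fixed uniform error $\epsilon\le0.01$ and signals of norm at most $R\ge1$, the smallest number of nonzero features that suffices for every $d$ is $\exp\big(\Theta(\min\{R^2,k\}\log(2+k/R^2))\big)$. In particular, it can be exponential in $k$. We also give a bound for explicit $d$. On the unit ball, $\epsilon^{-2+o(1)}k\log(ed/k)$ nonzero features are necessary as $\epsilon\to0$, provided $\epsilon^{-2}\log(ed/k)$ is at most a fixed power of $\min\{k,\exp(\epsilon^{-1/3})\}$. In this range, for $d\ge k^2$, dense random features are optimal up to a factor $\epsilon^{-o(1)}$ even when only nonzeros are counted.

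## 1. Introduction

An explicit feature map turns a kernel classifier into a linear one [13]. Chang, Sankaranarayanan and Vijaya Kumar [3] showed that, on sparse signals, the number of random features is governed by the sparsity $k$. The ambient dimension $d$ survives only inside a logarithm.

A packing argument shows that this logarithm cannot be removed from the *length* of the feature vector. However, length is often the wrong measure of cost. Evaluating a linear classifier touches only the *active*, or nonzero, features of the input. For the linear kernel, the identity map has $k$ active features in every dimension. For the Gaussian kernel, Taylor features [5] also have an active count independent of $d$, but the count is a high power of $k$. It is therefore natural to seek a map that is nearly linear in $k$, like random features, and independent of $d$, like Taylor features. We prove that no such map exists.

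**Contributions.** All results concern uniform approximation of the Gaussian kernel of unit bandwidth.

- For fixed $\epsilon\le0.01$ and every radius $R\ge1$, we determine the best dimension-free active count, up to constants in the exponent. It is $2^{\Theta(k)}$ once $R^2\ge k/2$.
- On the unit ball, for small $\epsilon$ and large $k$, we show that the exponent of $k$ attained by Taylor features is asymptotically optimal.
- In the explicit range stated in the abstract, we show that the whole product $\epsilon^{-2}k\log(ed/k)$ is necessary for active features, up to $\epsilon^{o(1)}$.

## 2. Related work

**Notations.** Let $K(\mathbf x,\mathbf y)=\exp(-\|\mathbf x-\mathbf y\|^2/2)$. Let $\mathcal X$ be the set of $k$-sparse vectors in $\mathbb R^d$ of norm at most $R$. A feature map is any function $\Phi:\mathcal X\to\ell_2(I)$, where the index set $I$ is arbitrary and coordinates are real. It has error $\epsilon$ if

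$$|\langle\Phi(\mathbf x),\Phi(\mathbf y)\rangle-K(\mathbf x,\mathbf y)|\le\epsilon\qquad\text{for all }\mathbf x,\mathbf y\in\mathcal X.$$

Write $s(d,k,R,\epsilon)$ for the least $s$ such that some map of error $\epsilon$ has at most $s$ active features on every signal. The dimension-free cost is

$$S(k,R,\epsilon)=\sup_d s(d,k,R,\epsilon).$$

The letters $c,C$ denote positive absolute constants. For a random variable, $\|\cdot\|_{L_p}$ is its $L_p$ norm.

### 2.1. Random features and Taylor features

Theorem 1 of [3], which builds on [13], gives for $R\ge1$

$$s(d,k,R,\epsilon)=O\big(\epsilon^{-2}k\log(dR/\epsilon)\big).\tag{1}$$

Altschuler and Parrilo [2] study approximation on general algebraic varieties, including sparse vectors.

Cotter, Keshet and Srebro [5] proposed exploiting the sparsity of the feature vector itself. Their Taylor features of degree $q$ have error at most $R^{2q+2}/(q+1)!$ and show that

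$$S(k,R,\epsilon)\le\binom{k+q}{q}\qquad\text{whenever}\qquad \frac{R^{2q+2}}{(q+1)!}\le\epsilon.\tag{2}$$

They observe that neither their guarantee nor that of random features dominates the other.

### 2.2. Lower bounds on dimension and on sparsity

Chen and Phillips [4] and Mahabadi, Silwal and Wagner [9] derive lower bounds on the length of Gaussian feature vectors from Alon's rank bound [1]. Iwen, Tavakoli and Schmidt [8] bound the dimension of nonlinear embeddings of sparse vectors. Such bounds do not control active features. For example, any number of far-apart points can be represented with one active feature each.

The sparsity lower bounds of Nelson and Nguyen [11] and Høgsgaard et al. [7] concern linear maps with a restricted number of rows. We assume neither restriction. To our knowledge, no earlier result determines the dimension-free cost, or shows that the factor $\log(d/k)$ is needed when only active features are counted.

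Our proofs borrow several techniques. The use of Ramsey's theorem to obtain order invariance follows Yao's work on data structures [15]. We also use Han's entropy argument [6], the Welch bound [14], and Bonami's inequality [12]. One step adapts the second-moment proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik [10].

## 3. Dimension-free features for sparse signals

How many active features are needed if their number may not depend on $d$? The first theorem answers this for all radii $R\ge1$.

**Theorem 1.** *(Dimension-free features) Fix $0<\epsilon\le0.01$. There is a constant $C_\epsilon$ such that, for all $k\ge2$ and $1\le R\le\infty$,*

$$c\min\{R^2,k\}\log\Big(2+\frac{k}{R^2}\Big)\le\log S(k,R,\epsilon)\le C_\epsilon\min\{R^2,k\}\log\Big(2+\frac{k}{R^2}\Big).$$

All proofs are in the appendix. At $R=\sqrt k$, random features use $O(k\log d)$ coordinates, whereas any bound that omits $d$ must be exponential in $k$. The hard signals are simply scaled indicator vectors of sets. The theorem also shows that $2^{O(k)}$ active features remove the dependence on the dimension and on the radius simultaneously.

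For normalized signals we can identify the leading constant in the exponent.

**Theorem 2.** *(Optimality of the Taylor exponent) If $1\le Q\le k$ is an integer and $\epsilon\le(4Q)^{-Q}/11$, then*

$$S(k,1,\epsilon)\ge\frac16\Big(\frac{k}{4Q^2}\Big)^Q.$$

*Consequently, as $\epsilon\to0$ and $\log k/\log\log(1/\epsilon)\to\infty$,*

$$S(k,1,\epsilon)=k^{(1+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}}.$$

Thus, even on the unit ball, no bound of the form $f(\epsilon)\,k^{C}$ is possible, whatever the function $f$.

## 4. Active features in a given dimension

The dimensions that witness Theorems 1 and 2 come from Ramsey's theorem and are enormous. Can sparse feature maps improve on (1) when $d$ is, say, polynomial in $k$? The next theorem limits any such improvement.

**Theorem 3.** *(Active features for explicit $d$) For every $a\ge1$ there is $\epsilon_a>0$ with the following property. If $0<\epsilon\le\epsilon_a$, $d\ge k$, and*

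$$\epsilon^{-2}\log(ed/k)\le\min\{k,\exp(\epsilon^{-1/3})\}^{a},\tag{3}$$

*then*

$$s(d,k,1,\epsilon)\ge\frac{k\log(ed/k)}{\epsilon^2}\exp\Big(-C\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)}\Big).$$

For $d\ge k^2$, this matches (1) up to $\epsilon^{-o(1)}$. The lost factor depends on neither $k$ nor $d$. For example, if $\epsilon=k^{-b}$ with $b>0$ fixed and $k$ is large, the theorem covers every $d\ge k$ up to $\exp(k^{O(1)})$. Some restriction on $d$ and $\epsilon$ is unavoidable because of (2).

### 4.1. Consequences for storage and time

The active count is the number of values stored for a feature vector in sparse format. It is also the number of weights read when a general linear classifier is applied. Our theorems bound both quantities in the worst case.

Since $\Phi$ is arbitrary, the bounds cover hashing, binning, thresholding and their compositions. They also cover the compressive random features of [3], with any measurement matrix. By rotation invariance of $K$, they hold for signals that are sparse in any fixed orthonormal basis.

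## 5. Conclusion and discussion

The logarithm of the ambient dimension in [3] cannot be removed cheaply. Removing it raises the cost to $k^{(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)}$ on the unit ball, in the regime of Theorem 2, and to $2^{\Theta(k)}$ at large radius. We do not determine $s$ between the range (3) and the Ramsey regime. Our results concern uniform kernel approximation, and a particular classification task may need fewer features.

**Comparison to data-dependent methods.** Each lower bound uses a finite set of signals and allows $\Phi$ to depend on that set. It therefore applies to Nyström and learned features on that set. These sets are large, as they must be: a fixed set of $N$ points needs only $O(\epsilon^{-2}\log N)$ random features.

## A. Proofs

The lower bounds in Theorems 1 and 2 rest on the following lemma. It turns a dimension-free feature map into the translates of a single sparse vector.

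**Lemma 1.** *Let $Q,w$ be positive integers and let $\rho>0$, with $Qw\le k$ and $Q\rho\le R^2$. Suppose $n=S(k,R,\epsilon)$ is finite, and put $\kappa(t)=\exp(-\rho\min\{|t|/w,1\})$. There are a finite disjoint union $\Omega$ of lattices $\mathbb Z^Y$, with sets $Y\subseteq[Q]$, and an $n$-sparse vector $\psi\in\ell_2(\Omega)$ such that*

$$\Big|\langle\psi,T_t\psi\rangle-\prod_{i=1}^Q\kappa(t_i)\Big|\le2\epsilon\qquad(t\in\mathbb Z^Q).\tag{4}$$

*Here $T_t$ translates each lattice $\mathbb Z^Y$ by $(t_i)_{i\in Y}$.*

*Proof.* Put $m=Qw$. For a large $d$, take a map of error $\epsilon$ with at most $n$ active features. For an $m$-set $A\subseteq[d]$, let $\mathbf x_A=\sqrt{\rho/w}\,\mathbf 1_A\in\mathcal X$. Then

$$K(\mathbf x_A,\mathbf x_B)=\exp(-\rho|A\setminus B|/w).$$

List $n$ distinct coordinates $f_1(A),\dots,f_n(A)$ that contain the support of $\Phi(\mathbf x_A)$, adding unused coordinates if necessary. The feature values are bounded. Round them to a finite grid, depending only on $n$ and $\epsilon$, so that the error is at most $2\epsilon$.

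Color each $2m$-subset of $[d]$ by the following data, expressed in terms of positions within the subset:

- the list of rounded values for each of its $m$-subsets;
- the set of coincidences $\{(l,l'):f_l(A)=f_{l'}(B)\}$ for each pair $A,B$ of its $m$-subsets.

The number of colors does not depend on $d$. For large $d$, Ramsey's theorem gives a set of size $5m$ whose $2m$-subsets all have the same color. Let $U$ consist of its smallest $3m$ elements. Any union of two $m$-subsets of $U$ can be completed to a $2m$-set using the larger elements. Hence all $m$-subsets of $U$ have the same value list $(v_1,\dots,v_n)$. Moreover, the coincidences of $(A,B)$ depend only on its *order type*, that is, on the positions of $A$ and $B$ within the ordered set $A\cup B$.

Order $[Q]\times\mathbb Z$ lexicographically, and let

$$A(t)=\bigcup_{i=1}^Q\{i\}\times\{t_i+1,\dots,t_i+w\}.$$

Declare $(l,t)\sim(l',t')$ if $(l,l')$ is a coincidence for the order type of $(A(t),A(t'))$. Any three $m$-sets embed in $U$ with their order preserved, so this is an equivalence relation. Let $\Omega$ be the set of classes $[l,t]$.

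Simultaneous translation preserves order types, so $T_u[l,t]=[l,t+u]$ defines an action of $\mathbb Z^Q$. Put $\psi=\sum_l v_l\,\mathbf e_{[l,0]}$. Embedding $A(0)$ and $A(t)$ in $U$ proves (4).

It remains to identify the orbits. Let $\Gamma$ be the stabilizer of $[l,0]$, and suppose $u\in\Gamma$ has $u_i\ne0$. For large $N$, the pairs $(A(0),A(Nu))$ and $(A(0),A(Nu+\mathbf e_i))$ have the same order type. Thus $Nu+\mathbf e_i\in\Gamma$, and so $\mathbf e_i\in\Gamma$. It follows that $\Gamma$ is generated by coordinate vectors. The orbit $\mathbb Z^Q/\Gamma$ is therefore a lattice $\mathbb Z^Y$. □

**Proof of Theorem 1.** *Upper bound for $R^2\le k$.* Apply (2) with $q=\lceil e^2R^2+\log(1/\epsilon)\rceil$, and use $\binom{k+q}{q}\le(e(1+k/q))^q$.

*Upper bound for every $R$.* Define a curve of unit vectors by

$$\gamma(j\pi/2+\theta)=\cos\theta\,\mathbf e_j+\sin\theta\,\mathbf e_{j+1}\qquad(j\in\mathbb Z,\ 0\le\theta\le\pi/2).$$

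The inner product $\langle\gamma(\theta),\gamma(\theta')\rangle$ is nonnegative and does not increase as $\theta'$ moves away from $\theta$. For $x\in\mathbb R$, set

$$\phi(x)=\bigotimes_{i=1}^N\gamma\Big(\frac{x}{\sqrt N}+\frac{i\pi}{2N}\Big).$$

Fix $T$ with $e^{-T^2/4}\le\epsilon$. Suppose $|x-y|\le T$, let $N$ be large, and put $\Delta=|x-y|/\sqrt N$. A factor of $\langle\phi(x),\phi(y)\rangle$ equals $\cos\Delta$ unless a multiple of $\pi/2$ separates its arguments. This happens for at most $T\sqrt N+1$ factors. Each exceptional factor equals $\cos\Delta_1\cos\Delta_2$ with $\Delta_1+\Delta_2=\Delta$, so it lies in $[\cos\Delta,1]$. For a suitable $N=N(\epsilon)$ we therefore have

$$e^{-(1+\epsilon)(x-y)^2/2}\le\langle\phi(x),\phi(y)\rangle\le e^{-(1-\epsilon)(x-y)^2/2}.$$

Let $\Phi(\mathbf x)=\bigotimes_{j=1}^d\phi(x_j)$. If all $|x_j-y_j|\le T$, its inner product lies between $K^{1+\epsilon}$ and $K^{1-\epsilon}$, and hence within $\epsilon$ of $K$. Otherwise, monotonicity shows that both the inner product and $K$ lie in $[0,\epsilon]$.

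Finally, rotate the at most $2^N$ coordinates supporting $\phi(0)$ so that $\phi(0)$ becomes a basis vector. Every $\phi(x)$ then has at most $2^{N+1}$ nonzeros. Thus $S(k,\infty,\epsilon)\le2^{(N+1)k}$.

*Lower bound.* Apply Lemma 1 with

$$\rho=1,\qquad Q=\lfloor\min\{R^2,k/2\}\rfloor,\qquad w=\lfloor k/Q\rfloor\ge2.$$

We have $0.98\le\|\psi\|^2\le1.02$. Draw $z\in\Omega$ with probability $\psi_z^2/\|\psi\|^2$. Let $O$ be the lattice containing $z$. Let $z_i$ be its coordinates, with $z_i=0$ for directions absent from $O$.

Fix $i$. The orbits of $T_{\mathbf e_i}$ are fixed points and infinite lines. Let $\psi^i$ be the restriction of $\psi$ to the lines. Taking $t$ to infinity along $\mathbf e_i$ in (4) shows that the squared norm of $\psi$ on the fixed points is within $2\epsilon$ of $e^{-1}$. Put $v=\lfloor w/2\rfloor$ and $P=v^{-1}\sum_{t=1}^vT_{t\mathbf e_i}$. Then

$$\langle\psi^i,P\psi^i\rangle\ge e^{-1/2}-e^{-1}-4\epsilon\ge0.19.$$

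Let $u=\lfloor v/100\rfloor$. Call a point on a line *heavy* if it carries more than a fraction $1/(u+2)$ of the squared norm on that line, and *light* otherwise. Split $\psi^i=g+g'$ into its heavy and light parts. Each line has at most $u+1$ heavy points, so

$$\langle g,Pg\rangle\le\frac1v\sum_{\text{lines}}\ \sum_{y<y'}|g_yg_{y'}|\le\frac{u}{2v}\|g\|^2\le0.0051.$$

Since $P$ is a contraction, $0.19\le0.0051+2\|\psi\|\|g'\|$. Hence $\|g'\|\ge0.09$, and $z$ is light with probability at least $0.007$. A light point has conditional probability at most $1/(u+2)$ on its line. The Shannon entropy therefore satisfies

$$H\big(z_i\mid O,(z_j)_{j\ne i}\big)\ge0.007\log(u+2)\ge c\log w.$$

By the chain rule, and because conditioning reduces entropy,

$$\log n\ge H(z)\ge\sum_{i=1}^QH\big(z_i\mid O,(z_j)_{j\ne i}\big)\ge cQ\log w.$$

To finish, note that $Q\ge\min\{R^2,k\}/4$ and $2+k/R^2\le w+3\le w^3$. □

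**Proof of Theorem 2.** Apply Lemma 1 with $\rho=1/Q$ and $w=\lfloor k/Q\rfloor$. Let $\psi^\circ$ be the restriction of $\psi$ to the lattices with $Y=[Q]$.

Given $t$ and $U\subseteq[Q]$, form $t^U$ by replacing the entries outside $U$ with a sufficiently large integer. A lattice with $Y\not\subseteq U$ contributes nothing to $\langle\psi,T_{t^U}\psi\rangle$. Every other lattice contributes exactly as it does at $t$. Inclusion–exclusion and (4) give

$$\langle\psi^\circ,T_t\psi^\circ\rangle=\sum_U(-1)^{Q-|U|}\langle\psi,T_{t^U}\psi\rangle\ge\prod_i\big(\kappa(t_i)-e^{-1/Q}\big)-2^{Q+1}\epsilon.$$

There are at least $w^Q$ shifts with all $|t_i|\le w/2$. For these shifts, each factor is at least $e^{-1/Q}/(2Q)$, so the right side is at least $0.18(2Q)^{-Q}$. On the other hand,

$$\sum_t|\langle\psi^\circ,T_t\psi^\circ\rangle|\le\|\psi\|_1^2\le n(1+2\epsilon)\le1.05\,n.$$

Since $w\ge k/(2Q)$, the first claim follows.

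The largest $Q$ with $\epsilon\le(4Q)^{-Q}/11$ and the smallest $q$ with $(q+1)!\ge1/\epsilon$ are both $(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$. In the stated limit, $4Q^2=k^{o(1)}$. The second claim now follows from (2) and $\binom{k+q}{q}\le(k+1)^q$. □

For Theorem 3, the plan is to find a large family of signals whose features place substantial mass on one small set of coordinates. The following form of the Welch bound then shows that this set cannot be too small.

**Lemma 2.** *Let $V,V'$ be independent copies of a random vector with finitely many values. Suppose a set $J$ of $N$ coordinates satisfies $\mathbb E\|V_J\|^2\ge\gamma>0$. Then, for every integer $p\ge1$,*

$$\|\langle V,V'\rangle\|_{L_{2p}}^2\ge\frac{\gamma^2p}{e(N+p)}.$$

*Proof.* We have $\mathbb E\langle V,V'\rangle^{2p}=\|\mathbb EV^{\otimes2p}\|^2\ge\|\mathbb EV_J^{\otimes2p}\|^2$. The last quantity is the squared Frobenius norm of $\mathbb E[V_J^{\otimes p}(V_J^{\otimes p})^\top]$. This matrix has trace at least $\gamma^p$ and rank at most $\binom{N+p-1}{p}\le(e(N+p)/p)^p$. Its squared Frobenius norm is at least its squared trace divided by its rank. □

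**Lemma 3.** *Let $D\ge1$, and let $X$ be the average of $m$ independent variables, each a uniform sign with probability $1/D$ and zero otherwise. Then $\|X\|_{L_{2p}}^2\le16p/(m\log(eD))$ for every integer $p\ge1$.*

*Proof.* Put $L=\log(eD)$. One variable has moment generating function

$$1+(\cosh\lambda-1)/D\le e^{2\lambda^2/L}.$$

For $|\lambda|\ge L$, this follows by bounding the left side by $e^{|\lambda|}$. For $|\lambda|\le L$, use $\cosh\lambda-1\le\lambda^2e^L/(2L^2)$. Hence $\mathbb P(|X|\ge t)\le2e^{-mLt^2/8}$. Integration gives $\mathbb EX^{2p}\le2\,p!\,(8/(mL))^p$. □

**Proof of Theorem 3.** Let $\Phi$ have error $\epsilon$ and at most $s$ active features. Set

$$\ell=\log(1/\epsilon),\quad r=\big\lceil\sqrt{\ell/\log\ell}\,\big\rceil,\quad Q=2r,\quad G=\lceil\ell\rceil,\quad\eta=4Q^QG^{4Q}\epsilon.$$

Let $W=\min\{k,\exp(\epsilon^{-1/3})\}$. Condition (3) gives $W\ge\epsilon^{-2/a}\ge2Q$ for small $\epsilon$. Let $w\ge2$ be the largest power of two not exceeding $W/Q$, and put

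$$h=\lfloor k/(Qw)\rfloor,\qquad k'=wh\in[k/(2Q),k/Q],\qquad D=\lfloor d/k\rfloor.$$

Since $\eta=\epsilon^{1-o(1)}$, we may take $\epsilon_a$ so small that $r-1\ge a$, $G\ge Q$, $\sum_{j>G}1/j!\le\epsilon$, and

$$2^QQ\sqrt\eta\,\log_2w\le10^{-3}.\tag{5}$$

*Step 1: Extracting a product kernel.* Markov's inequality states that $\|f'\|_\infty\le G^2\|f\|_\infty$ on $[-1,1]$ for polynomials of degree at most $G$. The functional returning the coefficient of $t^Q$ therefore has norm at most $G^{2Q}$. By duality and Carathéodory's theorem, there are at most $G+2$ nodes $t_l\in[-1,1]$ and weights $c_l$ with

$$\sum_l|c_l|\le G^{2Q},\qquad\sum_lc_lt_l^j=\mathbf 1[j=Q]\quad(0\le j\le G).$$

For unit $k$-sparse $\mathbf x$, define $\widetilde\Phi(\mathbf x)=\sum_lc_le^{t_l^2/2}\Phi(t_l\mathbf x)$. Its inner products are within $eG^{4Q}\epsilon$ of

$$\sum_{j\ge0}\Big(\sum_lc_lt_l^j\Big)^2\frac{\langle\mathbf x,\mathbf y\rangle^j}{j!}.$$

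They are thus within $4G^{4Q}\epsilon$ of $\langle\mathbf x,\mathbf y\rangle^Q/Q!$.

Choose $Q$ disjoint blocks of $k'D$ input coordinates. For unit $k'$-sparse vectors $\mathbf u_i$ in these blocks, and independent uniform signs $\sigma_i$, define

$$\Psi(\mathbf u_1,\dots,\mathbf u_Q)=Q^{Q/2}\,\mathbb E_\sigma\Big[\sigma_1\cdots\sigma_Q\,\widetilde\Phi\Big(Q^{-1/2}\sum_i\sigma_i\mathbf u_i\Big)\Big].$$

This map is odd in each argument and has at most $n=2^Q(G+2)s$ nonzeros. In the expansion of $\langle\mathbf x,\mathbf y\rangle^Q$, averaging over signs retains only the $Q!$ terms that use every block once. Hence

$$\Big|\langle\Psi(\mathbf u),\Psi(\mathbf v)\rangle-\prod_i\langle\mathbf u_i,\mathbf v_i\rangle\Big|\le\eta.\tag{6}$$

We will prove that

$$n\ge c^Qk'\min\big\{w^{r-1},\ \eta^{-2+2/r}\log(eD)\big\}.\tag{7}$$

Divide each block into $w$ cells, and each cell into $h$ slots of $D$ coordinates. A *pattern* selects a nonempty set of cells in a block, and one coordinate in each slot of those cells. It is *full* if it uses all cells, and an *atom* if it uses one.

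For a tuple $A=(A_1,\dots,A_Q)$ of patterns, let $\mathbf u_i$ have independent uniform entries $\pm|A_i|^{-1/2}$ on $A_i$. Define a measure on the feature coordinates by

$$\mu_A(j)=\mathbb E\,\Psi_j(\mathbf u)^2.$$

Its total mass is within $\eta$ of 1.

*Step 2: Passing from full patterns to atoms.* Suppose each $A_i$ is full or an atom. Let $A^b$ replace each full $A_i$ by its atom in cell $b_i$, where the $b_i$ are independent and uniform. We claim that

$$\|\mu_A-\mathbb E_b\,\mu_{A^b}\|_1\le6Q\sqrt\eta\log_2w\le0.006\cdot2^{-Q}.\tag{8}$$

Split the cells of one pattern into equal halves, and write its signed vector as $(\mathbf u'+\mathbf u'')/\sqrt2$. Suppressing the other arguments, set

$$f=\Psi\big((\mathbf u'+\mathbf u'')/\sqrt2\big),\qquad g=\big(\Psi(\mathbf u')+\Psi(\mathbf u'')\big)/\sqrt2.$$

Expanding with (6) gives $\|f-g\|\le(1+\sqrt2)\sqrt\eta$. Therefore

$$\sum_j|f_j^2-g_j^2|\le\|f-g\|\,\|f+g\|\le6\sqrt\eta.$$

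By oddness, the cross term in $\mathbb Eg_j^2$ vanishes. Replacing a pattern by a random half thus changes the averaged measure by at most $6\sqrt\eta$. At most $Q\log_2w$ such replacements are needed, which proves (8).

*Step 3: Very small coordinates carry little mass.* Put $\tau=10^{-5}9^{-Q}/n$. We claim that, for every $A$,

$$\mu_A(\{j:\mu_A(j)<\tau\})\le0.01.\tag{9}$$

View $\Psi(\mathbf u)$ as a function of the signs. Let $F_l$ be the squared $L_2$ norm of its Walsh component of degree $l$, and let $P$ be the component of degree $Q$. Averaging (6) over $\theta$-correlated signs gives $|\sum_lF_l\theta^l-\theta^Q|\le\eta$. Using this at $\theta^2$, $\theta$ and $1$ yields

$$\sum_lF_l(\theta^l-\theta^Q)^2\le4\eta.$$

For $\theta=e^{-1/Q}$ and $l\ne Q$, we have $|\theta^l-\theta^Q|\ge1/(2eQ)$. Thus $(\mathbb E\|\Psi-P\|^2)^{1/2}\le4eQ\sqrt\eta\le0.02$.

Bonami's inequality [12] states that $\mathbb Ef^4\le9^Q(\mathbb Ef^2)^2$ for a real polynomial of degree at most $Q$ in independent uniform signs. Let $L$ be the set in (9). Since $\mathbb EP_j^2\le\mu_A(j)$, Cauchy–Schwarz gives

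$$\mathbb E\sum_{j\in L\cap\operatorname{supp}\Psi}P_j^2\le\Big(n\sum_{j\in L}\mathbb EP_j^4\Big)^{1/2}\le(2n9^Q\tau)^{1/2}.$$

By the triangle inequality, $\mu_A(L)^{1/2}\le(2\cdot10^{-5})^{1/4}+0.02<0.1$. This proves (9).

*Step 4: Very large coordinates carry little mass.* Let $\alpha$ be a tuple of atoms, and put $\lambda=2\cdot10^5/h$. The set $\{j:\mu_\alpha(j)>\lambda\}$ has size $N\le10^{-5}h$.

Suppose its mass exceeds $0.1$, and let $V=\Psi(\mathbf u)$ with random signs on $\alpha$. Lemma 2 with $p=N$ gives $\|\langle V,V'\rangle\|_{L_{2p}}\ge0.1/\sqrt{2e}>0.04$. However, (6) and Lemma 3 with $D=1$ bound the same norm by $\eta+4\sqrt{N/h}<0.02$. The mass is therefore at most $0.1$.

Let $\nu_\alpha$ be $\mu_\alpha$ with the entries above $\lambda$ set to zero. For a tuple $A$ of full patterns, put

$$m_A=\mathbb E_b\,\nu_{A^b},\qquad\tau_1=\tau/20,\qquad J_A=\{j:m_A(j)\ge\tau_1\}.$$

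By (8), $\|m_A-\mu_A\|_1\le0.11$. By (9), the set $\{\mu_A\ge\tau\}$ has $\mu_A$-mass at least $0.98$. It has at most $2/\tau$ elements, so its part outside $J_A$ has $m_A$-mass at most $0.1$. Hence $m_A(J_A)\ge3/4$.

*Step 5: Finding a common set of coordinates.* Choose the full patterns of $A$ independently and uniformly. Choose $b,b'\in[w]^Q$ independently and uniformly as well. Step 4 gives

$$\mathbb E_{A,b,b'}\sum_{j\in J_A}\frac{\nu_{A^b}(j)\,\nu_{A^{b'}}(j)}{m_A(j)}\ge\frac34.\tag{10}$$

Let $Z=\{i:b_i=b_i'\}$. The event $|Z|>r$ has probability at most $2^Qw^{-r-1}$. It therefore contributes at most $2^{Q+1}w^{-r-1}\lambda/\tau_1$ to (10). If this quantity is at least $1/4$, then $n\ge c^Qhw^{r+1}$ and (7) holds. We may assume it is less than $1/4$.

For a tuple $\alpha$ of atoms indexed by $Z$, define

$$g_{Z,\alpha}=\mathbb E_\beta\,\nu_{(\alpha,\beta)},\qquad J_{Z,\alpha}=\{j:g_{Z,\alpha}(j)\ge\tau_2\},\qquad\tau_2=2^{-Q-3}\tau_1.$$

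Here $\beta$ consists of independent uniform atoms in the remaining blocks.

Condition on $b$, $Z$ and $A^b$, and let $\alpha=(A^b)_Z$. The atoms of $A^{b'}$ outside $Z$ are independent. The one in block $i$ is uniform among the atoms outside cell $b_i$. Their joint density relative to $\beta$ is at most $(w/(w-1))^Q\le2^Q$. The conditional expectation of $\nu_{A^{b'}}(j)$ is thus at most $2^Qg_{Z,\alpha}(j)$.

Bounding $\mathbf 1[j\in J_A]/m_A(j)$ by $1/\tau_1$, we find that the terms with $j\notin J_{Z,\alpha}$ contribute at most $2^{Q+1}\tau_2/\tau_1=1/4$ to (10).

Consequently, the terms with $|Z|\le r$ and $j\in J_{Z,\alpha}$ contribute at least $1/4$. For each possible value of $Z$, drop the requirement that it be the agreement set of $b$ and $b'$. Averaging over $b'$ then cancels the denominator. Since $A^b$ consists of independent uniform atoms, we obtain

$$\frac14\le\sum_{|Z|\le r}\mathbb E_\alpha\,g_{Z,\alpha}(J_{Z,\alpha}).$$

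We can therefore fix $Z$, $\alpha$ and $J=J_{Z,\alpha}$ such that

$$|Z|\le r,\qquad g_{Z,\alpha}(J)\ge2^{-Q-2},\qquad N:=|J|\le2/\tau_2\le C^Qn.$$

*Step 6: The common set is large.* Use the atoms $\alpha$ in the blocks of $Z$, and independent uniform full patterns elsewhere. Add random signs, and let $V=\Psi(\mathbf u)$. By (8),

$$\mathbb E\|V_J\|^2\ge\gamma:=2^{-Q-3}.$$

Put $F=k'\log(eD)$. At least $r$ blocks have random full patterns. For two independent samples, the inner products in these blocks are independent and satisfy Lemma 3 with $m=k'$. By (6),

$$\|\langle V,V'\rangle\|_{L_{2p}}\le\eta+(16p/F)^{r/2}.$$

If $\eta^{2/r}F\ge16$, take $p=\lfloor\eta^{2/r}F/16\rfloor$. Lemma 2 gives $4\eta^2\ge\gamma^2p/(e(N+p))$. Since (5) implies $\eta\le\gamma/6$,

$$N\ge\frac{\gamma^2p}{8e\eta^2}\ge c^Q\eta^{-2+2/r}F.$$

Otherwise, take $p=1$. Lemma 2 gives $4(16/F)^r\ge\gamma^2/(2eN)$, so $N\ge c^QF^r\ge c^Qk'w^{r-1}$. This proves (7) in both cases.

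Finally, (3) and $r-1\ge a$ imply

$$w^{r-1}\ge(2Q)^{-r}\epsilon^{-2}\log(ed/k).$$

We also have $\log(eD)\ge\frac12\log(ed/k)$ and

$$\eta^{-2+2/r}\ge\epsilon^{-2}\exp\big(-C(r\log\ell+\ell/r)\big).$$

Substitute these bounds into (7), together with $k'\ge k/(2Q)$ and $n=2^Q(G+2)s$. Our choice of $r$ gives $r\log\ell+\ell/r=O(\sqrt{\ell\log\ell})$, which completes the proof. □
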